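# The Critical Autoregressive Order for the Oracle Property in Time Series Partially Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how fast the order $q$ of the autoregressive errors in a partially linear model may grow without loss of the oracle property. Let the nonparametric component have $d$ arguments and known Hölder smoothness $\alpha>d/4$, and let $s$ of the $p$ regression coefficients be nonzero, where $p$ may exceed the sample size $n$. We assume sub-Gaussian innovations, an autoregressive polynomial bounded away from zero and infinity on the unit disc, and standard identifiability and signal strength conditions. If
$$q=o\big(n^{(4\alpha-d)/(4\alpha+d)}\big)\quad\text{and}\quad qs=o(n),$$
a bias-corrected profile estimator selects the significant variables and lags consistently. Every contrast of its nonzero autoregressive coefficients is asymptotically normal with the oracle variance. When $\alpha>d/2$, under rank and leverage conditions, the regression contrasts are also asymptotically normal and match oracle generalized least squares on all but a vanishing fraction of the sample. The condition on $q$ cannot be weakened. If it fails, there is a design, equispaced when $d=1$, on which no estimator has the oracle limit uniformly.

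**AMS classifications:** primary 62M10; secondary 62G20, 62J07.

**Key words and phrases:** Partially linear model; Diverging autoregressive order; Bias correction; Oracle property; Lower bound.

## 1 Introduction

The partially linear model of Engle *et al.* (1986) keeps a linear form for most covariate effects and leaves the remaining effect unspecified. For data recorded over time it is commonly combined with autoregressive errors:
$$y_t=X_t^T\beta+g(z_t)+\varepsilon_t,\qquad t=1,\dots,n,\tag{1.1}$$
$$\varepsilon_t=\gamma_1\varepsilon_{t-1}+\dots+\gamma_q\varepsilon_{t-q}+\eta_t.\tag{1.2}$$
Here $X_t\in\mathbb R^p$, $z_t\in[0,1]^d$, the process $\varepsilon_t$ is stationary, and the $\eta_t$ are i.i.d. with mean zero and variance $\sigma^2$.

Li, Li and You (2014), extending Wang, Li and Tsai (2007), selected variables and lags by SCAD-penalized profile least squares. Their main theorem is the oracle property of Fan and Li (2001) for fixed $p$ and $q$, scalar $z_t$ and twice continuously differentiable $g$. They left the case of increasing $p$ and $q$ open.

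Several parts of this problem have been studied separately. With independent errors, partially linear models with many covariates were treated by Xie and Huang (2009) and Han, Ren and Zhu (2017). Nobari and Gibberd (2024) analyzed a feasible generalized least squares (GLS) Lasso in linear models. For errors of fixed order around a nonparametric trend, efficient estimators were given by Hall and Van Keilegom (2003) and Shao and Yang (2017). For a directly observed series, growing orders were considered by Berk (1974), Lewis and Reinsel (1985), Nardi and Rinaldo (2011) and Jirak (2012). The classical normal limit for contrasts requires $q^3=o(n)$. We know of no earlier result that identifies the largest admissible order when $g$ is unknown.

This paper shows that, uniformly over designs, the critical order is
$$n^{\theta},\qquad \theta=\frac{4\alpha-d}{4\alpha+d},$$
where $\alpha$ is the smoothness of $g$. Under the regularity and signal conditions of Section 3, we obtain consistent selection and the oracle limit for the autoregressive coefficients when $q=o(n^\theta)$ and $qs=o(n)$. The regression coefficients are covered when $\alpha>d/2$, under the further design conditions of Theorem 3. All $q$ lags may be significant, and the $z_t$ need no density, stationarity or mixing. Conversely, if $q\neq o(n^\theta)$, the oracle limit is unattainable on a suitable design. For the smoothness assumed by Li, Li and You, the critical order is $n^{7/9}$.

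Our estimator differs from theirs because two biases must be removed. The first is caused by profiling, which distorts the residual autocovariances. We remove it by an iteration related to the corrections of Hansen (2007) for fixed effects and Fioravanti and Jentsch (2026) for an estimated mean. The second comes from inverting a sample covariance matrix and can matter once $q$ exceeds $\sqrt n$. We remove it by Newton steps on separate time blocks. For independent data, bias reduction beyond dimension $\sqrt n$ was developed by Chang, Kuchibhotla and Rinaldo (2023) and, through sample splitting, by Koltchinskii and Li (2023). Our lower bound adapts the moment matching argument of Wang, Brown, Cai and Levine (2008) to a shrinking band of frequencies.

Section 2 defines the estimator and Section 3 gives its asymptotic properties. Section 4 contains the lower bound and Section 5 concludes. The proofs are in the Appendix.

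## 2 Bias-Corrected Profile Estimation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $a_n\ll b_n$ for $a_n=o(b_n)$. Let $\mathcal H(\alpha,L)$ be the Hölder ball of radius $L$ on $[0,1]^d$.

Divide $[0,1]^d$ into $K$ congruent cubes. Let $\mathcal G_K\subset\mathbb R^n$ consist of the vectors $(h(z_t))_t$, where $h$ is a polynomial of degree less than $\alpha$ on each cube. Then $\dim\mathcal G_K\le CK$. By Taylor's theorem, for $g\in\mathcal H(\alpha,L)$ the vector $\mathbf g=(g(z_t))_t$ lies within $C\sqrt nK^{-\alpha/d}$ of $\mathcal G_K$, for every design.

Put $\phi(\zeta)=1-\sum_j\gamma_j\zeta^j=\sum_{j=0}^q\phi_j\zeta^j$ and $f(\omega)=\sigma^2|\phi(e^{\mathrm i\omega})|^{-2}$. For an even function $h$, let $\Xi(h)$ be the Toeplitz matrix with entries $(2\pi)^{-1}\int_{-\pi}^{\pi}h(\omega)e^{\mathrm i(t-u)\omega}d\omega$. Thus $\operatorname{Cov}(\varepsilon)=\Xi(f)$. For a vector $v$ indexed by lags, write $v(\omega)=\sum_jv_je^{\mathrm ij\omega}$.

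For $\mathbf c=(c_0,\dots,c_q)^T$ and $J\subset\{1,\dots,q\}$, let $F_J(\mathbf c)=(c_{|i-j|})_{i,j\in J}$ and $b_J(\mathbf c)=(c_j)_{j\in J}$. We omit $J$ when it contains all lags. The Yule–Walker fit to $\mathbf c$ is
$$\gamma[\mathbf c]=F(\mathbf c)^{-1}b(\mathbf c),\qquad \sigma^2[\mathbf c]=c_0-b(\mathbf c)^T\gamma[\mathbf c],\qquad f[\mathbf c](\omega)=\frac{\sigma^2[\mathbf c]}{|1-\gamma[\mathbf c](\omega)|^2}.$$

Set $R=\lceil2\alpha/d\rceil+2$, $n_0=\lfloor n/(R+1)\rfloor$ and $G=\lceil q\log^2n\rceil$. Define the time blocks $I_r=(rn_0+2G,(r+1)n_0]$ for $r=0,\dots,R$. For $x\in\mathbb R^n$, let $\mathbf c_r(x)$ have coordinates
$$\frac1{|I_r|}\sum_{t\in I_r}x_tx_{t-j}=x^TA_{rj}x,\qquad j=0,\dots,q,$$
with $A_{rj}$ symmetric. The array of all these vectors is $\mathbf c(x)$, and a bar denotes the average over $r$.

**Step 1 (variables).** Let $\tilde y$ and $\tilde X$ be the residuals of $y$ and of the design matrix $X$ after projection on $\mathcal G_{K'}$. Let $\tilde\beta$ minimize $\|\tilde y-\tilde X\beta\|^2/(2n)+\lambda\|\beta\|_1$. Set $\widehat{\mathcal C}_1=\{i:|\tilde\beta_i|>\tau\}$.

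**Step 2 (autocovariances).** Let $P$ project on the span of $\mathcal G_K$ and the selected columns of $X$, and let $Q=I-P$. Define the array
$$\Lambda(h)=\big(\operatorname{tr}\{(QA_{rj}Q-A_{rj})\Xi(h)\}\big)_{r,j}.$$
For a fixed $Q$, this is the bias caused by profiling when the errors have spectrum $h$. Starting from $\mathbf c^{(0)}=\mathbf c(Qy)$, iterate
$$\mathbf c^{(l+1)}=\mathbf c(Qy)-\Lambda\big(f[\bar{\mathbf c}^{(l)}]\big).\tag{2.1}$$
Let $\hat{\mathbf c}$ be the result of $\lceil\log n\rceil$ iterations.

**Step 3 (lags).** For a set $J$ of lags, start from $\gamma^{(0)}=0$ and compute
$$\gamma^{(r)}=\gamma^{(r-1)}+F_J(\hat{\mathbf c}_0)^{-1}\{b_J(\hat{\mathbf c}_r)-F_J(\hat{\mathbf c}_r)\gamma^{(r-1)}\},\qquad r=1,\dots,R.\tag{2.2}$$
Let $\hat\gamma^J$ be the average of $\gamma^{(R)}$ over the $R+1$ cyclic relabelings of the blocks. Set $\widehat{\mathcal C}_2=\{j:|\hat\gamma_j^{\{1,\dots,q\}}|>\mu\}$. The estimator $\hat\gamma$ is $\hat\gamma^{\widehat{\mathcal C}_2}$, extended by zeros.

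**Step 4 (regression coefficients).** Compute $\check f=f[\bar{\mathbf c}^{(0)}]$ as in Step 2, using only the first $N$ observations. On the rows $t>2N$, regress $y$ on $\mathcal G_{K'}$ and the selected columns by GLS with covariance $\Xi(\check f)$. The coefficients of those columns, extended by zeros, form $\hat\beta$.

If a step is undefined, its output is set to zero.

## 3 Selection Consistency and Asymptotic Normality

Let $\mathcal C_1$ and $\mathcal C_2$ be the supports of $\beta$ and $\gamma$, and let $s=|\mathcal C_1|$. Put $\xi=(E\varepsilon_t\varepsilon_{t-j})_{j=0}^q$ and $F_J=F_J(\xi)$. The design is nonrandom; a random design independent of the errors is handled by conditioning. Everything may depend on $n$ except $\alpha,d,L$ and the constant $C_0$ below, so the conclusions are uniform in the parameters.

**Assumption 1.** $\sigma^2\ge1/C_0$. Either $\eta_t$ has sub-Gaussian norm at most $C_0$, or $E\eta_t^4\le C_0$ and $p+q\le C_0$.

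**Assumption 2.** $1/C_0\le|\phi(\zeta)|\le C_0$ for $|\zeta|\le1$.

**Assumption 3.** $g\in\mathcal H(\alpha,L)$ with $\alpha>d/4$, $1\le q\ll n^\theta$, and $qs\ll n$.

**Assumption 4.** The columns of $\tilde X$ have squared norm at most $C_0n$. For some $\kappa=\kappa_n>0$, we have $\|\tilde X^T\tilde Xu\|_\infty\ge n\kappa\|u\|_\infty$ whenever $\|u_{\mathcal C_1^c}\|_1\le3\|u_{\mathcal C_1}\|_1$.

**Assumption 5.** The nonzero coefficients satisfy $|\beta_i|\ge2\tau$ and $|\gamma_j|\ge2\mu$. The tuning parameters satisfy
$$\sqrt{\log(np)/n}+K'^{-\alpha/d}\ll\lambda\ll\kappa\tau,\qquad \sqrt{\log n/n}\ll\mu,$$
$$(nq)^{d/(4\alpha)}\ll K\ll n/q,\qquad q(K+s)\ll N\ll n,\qquad N\ge n/\log n.$$

**Remark 1.** *Assumption 2 holds for every fixed causal autoregression. It does not require $\gamma$ to be sparse or bounded in $\ell_1$. Assumption 4 is the cone invertibility condition of Ye and Zhang (2010). A suitable $K$ exists exactly when $q\ll n^\theta$, and a suitable $N$ then exists because $qs\ll n$.*

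The first theorem shows that Step 2 recovers the sample autocovariances of the unobserved errors, jointly over all lags.

**Theorem 1.** *Under Assumptions 1–5, $\|\hat{\mathbf c}-\mathbf c(\varepsilon)\|=o_p(n^{-1/2})$.*

The next theorem gives selection consistency, and hence consistent order determination.

**Theorem 2.** *Under Assumptions 1–5, $\Pr(\widehat{\mathcal C}_1=\mathcal C_1,\ \widehat{\mathcal C}_2=\mathcal C_2)\to1$.*

For the limit distribution, take nonrandom unit vectors $a_1\in\mathbb R^{\mathcal C_1}$ and $a_2\in\mathbb R^{\mathcal C_2}$. Let $w^Ty$ be the oracle GLS estimator of $a_1^T\beta_{\mathcal C_1}$, obtained from Step 4 with the true $\mathcal C_1$ and $f$. Its variance is $v_n^2=w^T\Xi(f)w$.

**Theorem 3.** *Let Assumptions 1–5 hold.*

*(a) We have*
$$T_2=\frac{\sqrt n\,a_2^T(\hat\gamma-\gamma)_{\mathcal C_2}}{(\sigma^2a_2^TF_{\mathcal C_2}^{-1}a_2)^{1/2}}\xrightarrow{\mathcal D}\mathcal N(0,1).$$

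*(b) Suppose also that $\alpha>d/2$, that $K'\gg n^{d/(2\alpha)}$, and that on the rows $t>2N$ the columns of $X_{\mathcal C_1}$ are linearly independent modulo $\mathcal G_{K'}$. Then*
$$T_1=a_1^T(\hat\beta-\beta)_{\mathcal C_1}/v_n=w^T\varepsilon/v_n+o_p(1).$$
*If moreover $\sqrt q\,\|w\|_\infty\ll\|w\|$, then $(T_1,T_2)\xrightarrow{\mathcal D}\mathcal N(0,I_2)$.*

The proofs show that $\sigma^2$, $F_{\mathcal C_2}$ and $v_n^2$ may be replaced by their plug-in estimates from Steps 2 and 4.

To compare with Li, Li and You (2014), we specialize to fixed parameters and stationary covariates. Define the symmetric matrix $B_*$ by
$$a^TB_*a=\min_{h:\,Eh(z_t)^2<\infty}E\Big[\sum_{j=0}^q\phi_j\{a^TX_{t-j,\mathcal C_1}-h(z_{t-j})\}\Big]^2.\tag{3.1}$$

**Corollary 1.** *Let the model be fixed, with causal errors, $\sigma^2>0$, $E\eta_t^4<\infty$, and $g\in\mathcal H(\alpha,L)$ for some $\alpha>d$. Let $(X_t,z_t)$ be strictly stationary, independent of the errors, and strongly mixing with summable coefficients. Assume that $E\|X_t\|^2<\infty$, that $E\operatorname{Var}(X_t\mid z_t)$ is positive definite, and that the density of $z_t$ is bounded away from zero and infinity. Take $n^{d/(2\alpha)}\ll K'\ll\sqrt n$, and let Assumption 5 hold with constant $\kappa$. Then selection is consistent and*
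$$\sqrt n\begin{pmatrix}(\hat\beta-\beta)_{\mathcal C_1}\\(\hat\gamma-\gamma)_{\mathcal C_2}\end{pmatrix}\xrightarrow{\mathcal D}\mathcal N\big(0,\ \sigma^2\operatorname{diag}(B_*,F_{\mathcal C_2})^{-1}\big).$$

**Remark 2.** *Li, Li and You state their limit with the matrix $B$ obtained by inserting $h(z)=E(a^TX_{t,\mathcal C_1}\mid z_t=z)$ in (3.1). For serially independent covariates, $B=B_*$. In general the two differ, as they do for clustered data (Wang, Carroll and Lin, 2005).*

*For example, take $z_t$ i.i.d. uniform on $[0,1]$, $X_t=z_{t-1}-1/2$, $q=1$ and $\gamma_1\ne0$. Then $12B=1+\gamma_1^2$, whereas a linear $h$ gives $12B_*=\gamma_1^2+(1+\gamma_1^2)^{-1}$. With Gaussian innovations, $B_*/\sigma^2$ is the information for $u$ in the submodel $(\beta+u,g-uh)$. Hence no regular estimator has asymptotic variance $\sigma^2/B$ in this example.*

## 4 Optimality of the Growth Conditions

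In this section $\eta_t\sim\mathcal N(0,1)$ and $a=q^{-1/2}(1,\dots,1)^T$. Let $\Gamma_q$ be the set of $\gamma$ with $1/2\le|\phi|\le3/2$ on the unit disc and $\min_j|\gamma_j|\ge1/(40\sqrt q)$. Thus the innovation law and the significant lags are known. When $q\log n\ll n$, these coefficients are large enough for Assumption 5.

**Theorem 4.** *Let $\alpha,L>0$, $q\ge1$ and $q\log n\ll n$. There is a design, equal to $z_t=t/n$ when $d=1$, for which (a) and (b) hold in the model with known $\beta$ and $(\gamma,g)\in\Gamma_q\times\mathcal H(\alpha,L)$.*

*(a) If $\limsup q/n^\theta>0$, no estimator $S_n$ satisfies $\sqrt n(S_n-a^T\gamma)/(a^TF^{-1}a)^{1/2}\xrightarrow{\mathcal D}\mathcal N(0,1)$ along every sequence of parameters.*

*(b) If $q/n^\theta\to\infty$, then for every $x>0$,*
$$\liminf_n\ \inf_{S_n}\ \sup\ \Pr\big(\sqrt n|S_n-a^T\gamma|\ge x\big)\ge1/2,\tag{4.1}$$
*where the supremum is over the parameters.*

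*(c) If instead $qs/n\to\infty$ and $s<n$, there is a design with $p=s$ and $\tilde X^T\tilde X=nI$ for which (4.1) holds over $g=0$, $\gamma\in\Gamma_q$ and $\min_i|\beta_i|\ge1$.*

Thus $q\ll n^\theta$ is necessary for Theorem 3(a) to hold over all designs, whatever the estimator. The condition $qs\ll n$ is sharp except possibly when $qs\asymp n$.

## 5 Concluding Remarks

Under the conditions of Section 3, the oracle property in model (1.1)–(1.2) extends to increasing $p$ and $q$. The largest order allowed uniformly over designs is $o(n^\theta)$.

Some questions remain. The lower bound uses a slowly moving $z_t$ and $q$ significant lags, so larger orders may be possible for rapidly mixing designs or sparse $\gamma$. Our tuning also uses $\alpha$, and a data-driven choice would be of interest.

## Appendix: Proofs

Constants $c,C>0$ do not depend on $n$, and "w.h.p." means with probability tending to one. Put $\delta_n=\sqrt{q\log n/n}$ and $|v|_*=\sup_\omega|v(\omega)|$. Then $\|v\|\le|v|_*\le\sqrt{q+1}\,\|v\|$.

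Bernstein's inequality states that a trigonometric polynomial $T$ of degree $q$ satisfies $\|T'\|_\infty\le q\|T\|_\infty$. Hence $|v|_*$ is at most twice the maximum of $|v(\omega)|$ over $8q$ equispaced points, which we call the grid.

The entries of $F_J(\mathbf c)v$ are Fourier coefficients of $v(\omega)\sum_{|j|\le q}c_{|j|}e^{\mathrm ij\omega}$. Parseval's identity and the logarithmic $L^1$ bound for the Dirichlet kernel therefore give
$$\|F_J(\mathbf c)\|\le3|\mathbf c|_*,\qquad\|F_J(\mathbf c)v\|\le\sqrt2\|\mathbf c\||v|_*,\qquad|F(\mathbf c)v|_*\le C(\log n)|\mathbf c|_*|v|_*.\tag{A.1}$$

By Assumptions 1 and 2, the eigenvalues of $\Xi(f)$ and $F_J$ lie in $[c,C]$, and $\|\xi\|+|\gamma|_*\le C$. For $J\supset\mathcal C_2$, define the linear map
$$U_J(\mathbf c)=b_J(\mathbf c)-F_J(\mathbf c)\gamma_J.$$
Its norm is at most $C$ by (A.1), and $U_J(\xi)=0$ by the Yule–Walker equations.

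### A.1 Three lemmas

Lemmas 1 and 2 use only Assumptions 1 and 2 and $q\le n^{1-c}$.

**Lemma 1.** *(i) We have $\varepsilon_t=\sum_{j\ge0}\psi_j\eta_{t-j}$ with $|\psi_j|\le Ce^{-cj/q}$ and $\sum_j|\psi_j|\le C\sqrt q$.*

*(ii) For nonrandom $v$ and $A$, $\operatorname{Var}(v^T\varepsilon)\le C\|v\|^2$ and $\operatorname{Var}(\varepsilon^TA\varepsilon)\le C\|A\|_F^2$. Given $p$ vectors $v$, w.h.p. all satisfy $|v^T\varepsilon|\le C\|v\|\sqrt{\log(np)}$.*

*(iii) $E\mathbf c_r(\varepsilon)=\xi$ and $\operatorname{Var}\{a^T\mathbf c_r(\varepsilon)\}\le C\|a\|^2/n$. Given $O(q)$ nonrandom vectors $a$, w.h.p. all satisfy*
$$|a^T\{\mathbf c_r(\varepsilon)-\xi\}|\le C\|a\|\sqrt{\log n/n}.$$
*The probability bound is uniform in the choice of vectors. In particular, $|\mathbf c_r(\varepsilon)-\xi|_*\le C\delta_n$ w.h.p.*

*Proof.* Bernstein's inequality and the maximum principle give $|\phi'(\zeta)|\le C_0q|\zeta|^{q-1}$ for $|\zeta|\ge1$. Hence $|\phi|\ge1/(2C_0)$ on a disc of radius $\varrho=1+c/q$. Parseval's identity gives $\sum\psi_j^2\varrho^{2j}\le C$, and (i) follows by Cauchy–Schwarz.

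The map from $\eta$ to $\varepsilon$ has norm at most $C_0$ on $\ell_2$, which gives the variances in (ii). In the sub-Gaussian case, linear forms are sub-Gaussian, and the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
$$\Pr(|\varepsilon^TA\varepsilon-E\varepsilon^TA\varepsilon|>x)\le2\exp\{-c\min(x^2/\|A\|_F^2,\ x/\|A\|)\}.$$
The matrix $A=\sum_ja_jA_{rj}$ satisfies
$$\|A\|_F\le C\|a\|/\sqrt n,\qquad\|A\|\le C\sqrt q\|a\|/n.\tag{A.2}$$
Union bounds now give the tail statements. When $p+q$ is bounded, Chebyshev's inequality suffices. For the last claim, use the sine and cosine vectors at the grid points. ∎

**Lemma 2.** *Let $\mathbf c^\circ=\bar{\mathbf c}(\varepsilon)$ and $f^\circ=f[\mathbf c^\circ]$. Then $\|f^\circ-f\|_\infty=o_p(1)$. For any nonrandom probability measures $\nu=\nu_n$,*
$$\|f^\circ-f\|_{L^2(\nu)}=O_p(\sqrt{q/n}).$$
*Moreover, w.h.p., $\|f[\mathbf c]-f^\circ\|_\infty\le C\sqrt q\|\mathbf c-\mathbf c^\circ\|$ for all $\mathbf c$ with $\sqrt q\|\mathbf c-\mathbf c^\circ\|\le c$.*

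*Proof.* We use the formula $\sigma^2F^{-1}=M_1M_1^T-M_2M_2^T$ (Galbraith and Galbraith, 1974). Here $M_1$ and $M_2$ are lower triangular Toeplitz matrices with first columns $(\phi_0,\dots,\phi_{q-1})$ and $(\phi_q,\dots,\phi_1)$. Each factor multiplies $v(\omega)$ by a function of modulus $|\phi(e^{\mathrm i\omega})|$ and retains the frequencies $1,\dots,q$. Thus $|F^{-1}v|_*\le C(\log n)^2|v|_*$.

Let $u=F^{-1}U(\mathbf c^\circ)$. Lemma 1(iii) gives $E|u(\omega)|^2\le Cq/n$ for each $\omega$. It also shows that w.h.p. $|u|_*\le C\delta_n$ and $\|F(\mathbf c^\circ)-F\|\le C\delta_n$. The error $e=\gamma[\mathbf c^\circ]-\gamma$ satisfies
$$e=u-F^{-1}F(\mathbf c^\circ-\xi)e.$$
By (A.1), w.h.p. $|e-u|_*\le C\delta_n(\log n)^3|e|_*$. Therefore
$$|e|_*\le C\delta_n,\qquad|e-u|_*\le C\delta_n^2(\log n)^3=o(\sqrt{q/n}).$$
It follows that $\|e(\cdot)\|_{L^2(\nu)}$ and $\|e\|$ are $O_p(\sqrt{q/n})$. The same rate holds for $\|\mathbf c^\circ-\xi\|$, and hence for $\sigma^2[\mathbf c^\circ]-\sigma^2$. This proves the first two claims.

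For the last claim, use
$$F(\mathbf c)(\gamma[\mathbf c]-\gamma[\mathbf c^\circ])=b(\mathbf c-\mathbf c^\circ)-F(\mathbf c-\mathbf c^\circ)\gamma[\mathbf c^\circ].$$
In the stated neighborhood $\|F(\mathbf c)^{-1}\|\le C$, and $|\gamma[\mathbf c^\circ]|_*\le C$ w.h.p. By (A.1), both $\|\gamma[\mathbf c]-\gamma[\mathbf c^\circ]\|$ and $|\sigma^2[\mathbf c]-\sigma^2[\mathbf c^\circ]|$ are at most $C\|\mathbf c-\mathbf c^\circ\|$. Passing to the supremum norm costs a factor $C\sqrt q$. ∎

**Lemma 3.** *Let Assumptions 1–3 hold, let $J\supset\mathcal C_2$ be nonrandom, and suppose $\|\hat{\mathbf c}-\mathbf c(\varepsilon)\|=o_p(n^{-1/2})$. Then $\|\hat\gamma^J-\gamma_J\|_\infty=O_p(\sqrt{\log n/n})$. For nonrandom unit vectors $a$,*
$$a^T(\hat\gamma^J-\gamma_J)=\frac1n\sum_{t=1}^n\eta_tZ_t+o_p(n^{-1/2}),\qquad Z_t=a^TF_J^{-1}(\varepsilon_{t-j})_{j\in J}.\tag{A.3}$$

*Proof.* Since $(R-1)(1-\theta)>1$, we have $\delta_n^{R-1}=o(n^{-1/2})$.

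*Independent blocks.* Obtain $\mathbf c_r^*$ from $\mathbf c_r(\varepsilon)$ by replacing the innovations at times $t\le rn_0$ with independent copies, drawn separately for each $r$. The $\mathbf c^*_r$ are independent and have the original marginal laws. The gaps between blocks and Lemma 1(i) give $E\|\mathbf c^*-\mathbf c(\varepsilon)\|=o(1/n)$.

Run (2.2) on $\mathbf c^*$, and call the iterates $\gamma_r^*$. Write $H_r=F_J(\mathbf c_r^*)$, $D_r=I-H_0^{-1}H_r$ and $U_r=U_J(\mathbf c_r^*)$. W.h.p., $\|H_0^{-1}-F_J^{-1}\|$ and all $\|D_r\|$ are at most $C\delta_n$. By induction,
$$\gamma_r^*-\gamma_J=\sum_{i=1}^rD_r\cdots D_{i+1}H_0^{-1}U_i-D_r\cdots D_1\gamma_J.\tag{A.4}$$
The matrix multiplying $U_i$ is independent of $U_i$, so Lemma 1(iii) applies conditionally on that matrix. Using coordinate vectors, and then the sine and cosine vectors at the grid points, we get w.h.p.
$$\|\gamma_R^*-\gamma_J\|_\infty\le C\sqrt{\log n/n},\qquad|\gamma_r^*|_*\le C(1+\sqrt q\,\delta_n^r).\tag{A.5}$$
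The conditional variance bound also gives
$$a^T(\gamma_R^*-\gamma_J)=a^TF_J^{-1}U_R+O_p(\delta_nn^{-1/2}+\delta_n^R).\tag{A.6}$$

*Estimated autocovariances.* Let $x=\|\hat{\mathbf c}-\mathbf c^*\|=o_p(n^{-1/2})$, and let hats denote matrices computed from $\hat{\mathbf c}$. W.h.p., $\|\hat H_0^{-1}\|\le C$ and $\|\hat D_r\|\le C\delta_n$. The differences $e_r=\gamma^{(r)}-\gamma_r^*$ satisfy $e_0=0$ and $e_r=\hat D_re_{r-1}+\hat H_0^{-1}\pi_r$, where
$$\pi_r=b_J(\hat{\mathbf c}_r-\mathbf c_r^*)-(\hat H_r-H_r)\gamma^*_{r-1}-(\hat H_0-H_0)(\gamma_r^*-\gamma_{r-1}^*).$$
By (A.1) and (A.5), $\|\pi_r\|\le Cx(1+\sqrt q\,\delta_n^{r-1})$. Hence
$$\|e_R\|\le Cx\sum_{r=1}^R\delta_n^{R-r}(1+\sqrt q\,\delta_n^{r-1})\le Cx.$$
Averaging over the relabelings proves the first claim. With $v=F_J^{-1}a$, it also gives
$$a^T(\hat\gamma^J-\gamma_J)=v^TU_J(\bar{\mathbf c}(\varepsilon))+o_p(n^{-1/2}).$$

*Martingale form.* Extend $v$ by zeros and write $I_r=(t_0,t_1]$. Then
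$$|I_r|\,v^TU_J(\mathbf c_r(\varepsilon))=\sum_{i=0}^q\sum_{j=1}^q\phi_iv_j\sum_{t\in I_r}\varepsilon_t\varepsilon_{t-|i-j|}=\sum_{t\in I_r}\eta_tZ_t+\mathcal E_{t_1}-\mathcal E_{t_0},$$
where
$$\mathcal E_t=\sum_{l=1}^q\Big(\sum_{i\ge l}\phi_i\varepsilon_{t+l-i}\Big)\Big(\sum_{j\ge l}v_j\varepsilon_{t+l-j}\Big).$$
This follows by shifting the inner sum by $\min(i,j)$.

The matrix of the quadratic form $\mathcal E_t$ is a product of two Hankel matrices. The one built from $\phi$ has operator norm at most $C_0$. The one built from $v$ has Frobenius norm at most $\sqrt q\|v\|$. By stationarity and Lemma 1(ii), $\mathcal E_{t_1}-\mathcal E_{t_0}$ has mean zero and variance $O(q)=o(n)$. Finally, the blocks omit only $O(G)=o(n)$ of the orthogonal terms $\eta_tZ_t$. This proves (A.3). ∎

### A.2 Proofs of Theorems 1 and 2

We first treat Step 1 by the standard Lasso argument. Lemma 1(ii) and the approximation bound give $\|\tilde X^T(\mathbf g+\varepsilon)\|_\infty/n\le\lambda/2$ w.h.p. On this event, comparing the objective at $\tilde\beta$ and $\beta$ places $u=\tilde\beta-\beta$ in the cone of Assumption 4. The optimality conditions give $\|\tilde X^T\tilde Xu\|_\infty/n\le3\lambda/2$. Thus $\|u\|_\infty\le3\lambda/(2\kappa)=o(\tau)$, and $\widehat{\mathcal C}_1=\mathcal C_1$ w.h.p.

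From now on we may compute Steps 2–4 with $\mathcal C_1$. Then $P$ is nonrandom, with rank $1\le D\le C(K+s)\ll n/q$. Put $\rho=K^{-\alpha/d}$, so that $\sqrt{nq}\,\rho^2\to0$. We have $Qy=Q\varepsilon+Q\mathbf g$ and $\|Q\mathbf g\|\le C\sqrt n\rho$.

Each coordinate of $\mathbf r=\mathbf c(Qy)-\mathbf c(\varepsilon)-\Lambda(f)$ is a sum of three terms.

- The first is the centered quadratic form with matrix $QA_{rj}Q-A_{rj}$. This matrix has rank at most $2D$ and norm $O(1/n)$, so the variance is $O(D/n^2)$.
- The second is $2(Q\mathbf g)^TA_{rj}Q\varepsilon$, which is centered with variance $O(\rho^2/n)$.
- The third is a coordinate of $\mathbf c(Q\mathbf g)$. By (A.2), this whole array has norm $O(\sqrt q\rho^2)$.

Consequently,
$$\|\mathbf r\|=O_p\big(\sqrt{qD}/n+\rho\sqrt{q/n}+\sqrt q\rho^2\big)=o_p(n^{-1/2}).\tag{A.7}$$

Next we bound $\Lambda$. Let $e_\omega=(e^{\mathrm it\omega})_{t\le n}$. For any matrix $M$ we have $(2\pi)^{-1}\int\|Me_\omega\|^2d\omega=\|M\|_F^2$. In particular, $\nu(d\omega)=\|Pe_\omega\|^2d\omega/(2\pi D)$ is a probability measure. For $A$ as in (A.2), write $QAQ-A=-PA-QAP$. Cauchy–Schwarz gives
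$$|\operatorname{tr}\{(QAQ-A)\Xi(h)\}|\le\frac1{2\pi}\int|h|\,\|Pe_\omega\|\big(\|PAe_\omega\|+\|PAQe_\omega\|\big)d\omega\le2D\|A\|\|h\|_{L^2(\nu)}.$$
Taking the supremum over unit vectors $a$ yields
$$\|\Lambda(h)\|\le C\sqrt q\,(D/n)\|h\|_{L^2(\nu)}.\tag{A.8}$$

Let $x_l=\|\mathbf c^{(l)}-\mathbf c(\varepsilon)\|$. By (A.7) and (A.8),
$$\sqrt q\,x_0=o_p(1).\tag{A.9}$$
The iteration (2.1) can be written
$$\mathbf c^{(l+1)}-\mathbf c(\varepsilon)=\mathbf r-\Lambda(f^\circ-f)-\Lambda\big(f[\bar{\mathbf c}^{(l)}]-f^\circ\big).$$
Lemma 2 and (A.8) show that
$$x_*:=\|\mathbf r\|+\|\Lambda(f^\circ-f)\|=o_p(n^{-1/2})+O_p\big(n^{-1/2}qD/n\big)=o_p(n^{-1/2}).$$
They also show that w.h.p. $x_{l+1}\le x_*+C(qD/n)x_l$ for every $l$ with $\sqrt qx_l\le c$. The factor $CqD/n$ is eventually below $e^{-1}$. By induction, w.h.p. $x_l\le e^{-l}x_0+2x_*$ for all $l$. Taking $l=\lceil\log n\rceil$ proves Theorem 1.

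Lemma 3 with $J=\{1,\dots,q\}$ now gives a maximal coordinate error of $o_p(\mu)$. Hence $\widehat{\mathcal C}_2=\mathcal C_2$ w.h.p., which proves Theorem 2. ∎

### A.3 Proof of Theorem 3

We use the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). A martingale difference array has a centered normal limit if its conditional variances sum to a constant in the probability limit and its fourth moments sum to $o(1)$.

(a) Apply (A.3) with $J=\mathcal C_2$ and $a=a_2$. We have $EZ_t^2=a_2^TF_J^{-1}a_2\asymp1$ and $EZ_t^4\le C$. The vector $(Z_t)_{t\le n}$ equals $M(\varepsilon_{1-q},\dots,\varepsilon_n)^T$ for a matrix $M$ with $\|M\|\le C\sqrt q$ and $\|M\|_F\le C\sqrt n$. By Lemma 1(ii),
$$\operatorname{Var}\Big(n^{-1}\sum_tZ_t^2\Big)\le Cq/n\to0.$$
The central limit theorem therefore applies to $\eta_tZ_t/(n\sigma^2EZ_t^2)^{1/2}$.

(b) Since $q(K+s)\ll N$ and $N\ge n/\log n$, Lemma 2 and (A.9) hold for the first $N$ observations. Hence $\|\check f/f-1\|_\infty=o_p(1)$.

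Write $a_1^T\hat\beta_{\mathcal C_1}=\hat w^Ty$. Consider the affine set of vectors $u$ supported on $t>2N$ with $u\perp\mathcal G_{K'}$ and $X_{\mathcal C_1}^Tu=a_1$. On this set, $\hat w$ minimizes $u^T\Xi(\check f)u$ and $w$ minimizes $u^T\Xi(f)u$. The ratio of the two forms tends to one uniformly. By Pythagoras' theorem,
$$(\hat w-w)^T\Xi(f)(\hat w-w)=\hat w^T\Xi(f)\hat w-v_n^2=o_p(v_n^2).$$
Also $|\hat w^T\mathbf g|\le C\|\hat w\|\sqrt nK'^{-\alpha/d}=o_p(v_n)$.

On the rows $t>2N$, split $\varepsilon=\varepsilon^++\varepsilon^-$, where $\varepsilon^+$ contains the innovations after time $N$. Lemma 1(i) gives $E\|\varepsilon^-\|^2\to0$. The vector $\varepsilon^+$ is independent of $\hat w$ and has covariance at most $\Xi(f)$. Thus $(\hat w-w)^T\varepsilon=o_p(v_n)$, which proves the expansion.

Finally, $w^T\varepsilon^+/v_n=\sum_{t=N+1}^nd_t\eta_t$ with nonrandom $d_t$ and $\sigma^2\sum d_t^2\to1$. By Lemma 1(i), $\max|d_t|\le C\sqrt q\|w\|_\infty/\|w\|\to0$. The conditional covariance of this martingale with that in (a) is a bounded multiple of $n^{-1/2}\sum d_tZ_t$. This has mean zero and variance $O(q/n)$. The central limit theorem applied to linear combinations gives the joint limit. ∎

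### A.4 Proof of Corollary 1

Fix $a$. The filter $\phi$ changes the $L^2$ norm of a stationary process by a factor bounded above and below. Hence (3.1) has a minimizer $h_*$, and $B_*$ is positive definite. Put
$$V_t=a^TX_{t,\mathcal C_1}-h_*(z_t),\qquad W_t=\sum_{i,j}\phi_i\phi_jV_{t+i-j}.$$
The first-order condition is $E(W_t\mid z_t)=0$, and $EV_tW_t=a^TB_*a$.

We work on the rows $t>2N$ and write $\Xi=\Xi(f)$. Let $P'$ be the Euclidean projection on $\mathcal G_{K'}$. We claim that
$$\|P'W\|^2=o_p(n).\tag{A.10}$$
Truncating $W_t$ and centering it given $z_t$ changes it arbitrarily little in $L^2$, so we may take $W_t$ bounded.

For one cube, let $u(z)$ be the vector of monomials rescaled to that cube, set to zero outside it. Put $M=\sum u(z_t)u(z_t)^T$ and $S=\sum W_tu(z_t)$. Then $EM\ge(cn/K')I$ and $ES=0$. By summable mixing, all entries of $M$ and $S$ have variance $O(n)$.

Call the cube bad if the least eigenvalue of $M$ is below $cn/(2K')$. This has probability $O(K'^2/n)=o(1)$. A good cube contributes $S^TM^{-1}S$ to $\|P'W\|^2$, so the good cubes contribute $O(K'^2)=o(n)$ in expectation. A bad cube contributes at most a constant times its number of observations, and that number has second moment $O(n^2/K'^2)$. By Cauchy–Schwarz, the bad cubes also contribute $o(n)$ in expectation. This proves (A.10).

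The matrix $\sigma^2\Xi^{-1}$ is banded, and it agrees with $\Xi(|\phi|^2)$ outside its first and last $q$ rows. Thus $\|\sigma^2\Xi^{-1}V-W\|=O_p(1)$. Also, $(h_*(z_t))_t$ is within $o_p(\sqrt n)$ of $\mathcal G_{K'}$, because step functions approximate $h_*$ in $L^2$.

Let $X^\perp$ be the residual of $X_{\mathcal C_1}$ after $\Xi^{-1}$-orthogonal projection on $\mathcal G_{K'}$. The corresponding projection of $V$ has norm at most $C\|P'\Xi^{-1}V\|=o_p(\sqrt n)$. Therefore $\|X^\perp a-V\|=o_p(\sqrt n)$. By the ergodic theorem, $H=X^{\perp T}\Xi^{-1}X^\perp$ satisfies $H/n\to B_*/\sigma^2$ in probability.

We have $w=\Xi^{-1}X^\perp H^{-1}a_1$ and $v_n^2=a_1^TH^{-1}a_1$. Since $\max_t|W_t|=o_p(\sqrt n)$, the preceding bounds give $\|w\|_\infty=o_p(n^{-1/2})=o_p(\|w\|)$.

The same argument with $\phi\equiv1$, all rows and all columns gives $\tilde X^T\tilde X/n\to E\operatorname{Var}(X_t\mid z_t)$. So Assumption 4 holds w.h.p. with constant $\kappa$. Now apply Theorems 2 and 3 conditionally on the design. ∎

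### A.5 Proof of Theorem 4

We construct two values of $\gamma$ and two random choices of $g$ that give nearly the same law of $y$. Fix $x>0$ and $M\ge1$. Put
$$u=x\sqrt{q/n}\to0,\qquad m=\lceil q/M\rceil.$$
Constants $C_M$ may depend on $M,\alpha,d$, but not on $x$ or $n$. All bounds are for large $n$.

*The two autoregressions.* There are signs $r_j$ with $|\sum_{j\le q}r_j\zeta^j|\le5\sqrt q$ on the unit disc (Rudin, 1959). Set
$$\gamma^0_j=r_j/(20\sqrt q),\qquad\gamma^1=\gamma^0+xa/\sqrt n.$$
Both belong to $\Gamma_q$. Summing a geometric series shows that their spectra satisfy
$$|f_1(\omega)-f_0(\omega)|\le Au\min\{1,(q|\omega|)^{-1}\},\qquad|\omega|\le\pi,\tag{A.11}$$
for an absolute constant $A$.

Let $h_1=2Au$ and $h_0=2Au+f_1-f_0$. Then $Au\le h_i\le3Au$ and $f_0+h_0=f_1+h_1$. Bernstein's inequality, applied to $\gamma^0(\omega)$ and $(\gamma^1-\gamma^0)(\omega)$, gives $|(\sqrt{h_i})^{(l)}|\le C\sqrt u\,q^l$ for $l\le2$.

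*Random trends.* Take a smooth even function $\chi$, supported in $[-3\pi/2,3\pi/2]$ and equal to one on $[-\pi/2,\pi/2]$, with $\sum_{l\in\mathbb Z}\chi^2(\omega+2\pi l)=1$. For real $t$, define
$$k_i(t)=\frac{\sqrt{m/2}}{2\pi}\int_{\mathbb R}\sqrt{h_i(\omega)}\,\chi(m\omega)e^{\mathrm i\omega t}d\omega,\qquad G_i(t)=\sum_{b\in\mathbb Z}Y_b\,k_i(t-bm/2).$$
The $Y_b$ are independent of each other and of the errors. They equal $0$ with probability $2/3$ and $\pm\sqrt3$ with probability $1/6$ each, so their first five moments are standard normal.

Since $q/M\le m\le q$, two integrations by parts give, for $l\le\lceil\alpha\rceil$,
$$|k_i^{(l)}(t)|\le C_M\sqrt{u/q}\;q^{-l}(1+|t|/q)^{-2},\qquad|G_i^{(l)}(t)|\le C_M\sqrt{u/q}\;q^{-l}.\tag{A.12}$$
Parseval's identity on $[-2\pi/m,2\pi/m]$ gives
$$EG_i(t)G_i(t')=\frac1{2\pi}\int_{\mathbb R}h_i(\omega)\chi^2(m\omega)e^{\mathrm i\omega(t-t')}d\omega.$$
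At integer times, $G_i$ thus has spectrum $h_i\varpi$, where $\varpi(\omega)=\sum_l\chi^2(m\omega+2\pi ml)\le1$. We have $\varpi=1$ for $|\omega|\le\pi/(2m)$, and $\varpi\equiv1$ if $m=1$.

*The laws are close.* Let $\mathbb P_i$ be the law of $(G_i(t)+\varepsilon_t)_{t\le n}$ under $\gamma^i$. Let $\mathbb Q_i$ be the same law with standard normal $Y_b$.

The $\mathbb Q_i$ are centered Gaussian laws. Their spectra are at least $4/9$ and differ by $(f_1-f_0)(1-\varpi)$. Their total variation distance is at most a constant times the Frobenius distance of their covariances. Either $m=1$ or $m\le2q/M$, so (A.11) gives
$$\operatorname{TV}(\mathbb Q_0,\mathbb Q_1)^2\le Cn\int_{-\pi}^\pi(f_1-f_0)^2(1-\varpi)^2\le\frac{Cnu^2}{qM}=\frac{Cx^2}M.$$

To compare $\mathbb P_i$ with $\mathbb Q_i$, let $v_b=(k_i(t-bm/2))_{t\le n}$ and replace the $Y_b$ by normal variables one at a time. Condition on the other coefficients and whiten the errors. One replacement then compares two mixtures of $\mathcal N(\varsigma Y,1)$, with $\varsigma\le C\|v_b\|$. A Taylor expansion of the normal density in $L^1$, with five matching moments, bounds their distance by $C\|v_b\|^6$.

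By (A.12), $\max_b\|v_b\|^2\le C_Mu$ and $\sum_b\|v_b\|^2\le C_Mnu/q$. The total cost is therefore at most $C_Mnu^3/q=C_Mx^2u\to0$. Infinitely many replacements are allowed because the series converge in $L^2$ and the errors are Gaussian. We conclude that
$$\limsup_n\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le C_1x/\sqrt M,\tag{A.13}$$
with $C_1$ absolute.

*The design.* Let $\ell=\lceil(n/q)^{1/d}\rceil$ and $n_1=n/\ell^{d-1}$. Let $o_k$, $0\le k<\ell^{d-1}$, be the centers of the cubes of side $1/\ell$ in $[0,1]^{d-1}$. For $kn_1<t\le(k+1)n_1$, set $z_t=(t/n_1-k,\,o_k)$.

Take a smooth function $\Omega$ supported in $(-1/2,1/2)^{d-1}$ with $\Omega(0)=1$. For $(z,z')\in[0,1]\times[0,1]^{d-1}$, define
$$g_i(z,z')=\sum_kG_i(kn_1+n_1z)\,\Omega(\ell(z'-o_k)).$$
When $d=1$, this means $z_t=t/n$ and $g_i(z)=G_i(nz)$. In all cases $g_i(z_t)=G_i(t)$.

Since $n_1/q\le\ell$, (A.12) bounds the derivatives of $g_i$ of order $l$ by $C_M\sqrt{u/q}\,\ell^l$. By interpolation, its Hölder norm is at most
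$$C_M\sqrt{u/q}\,\ell^\alpha\le C_M'\sqrt{x/\Delta_n},\qquad\Delta_n=(q/n^\theta)^{(4\alpha+d)/(2d)}.\tag{A.14}$$
Whenever this is at most $L$, each $\mathbb P_i$ is a mixture of laws in the model.

*Part (a).* Pass to a subsequence on which $\Delta_n$ is bounded below. Choose $M>16C_1^2$, and then choose $x\le1$ so small that (A.14) is at most $L$.

Suppose that $S_n$ has the stated limit along every parameter sequence. The convergence is then uniform. Since $a^TF^{-1}a\le9/4$, the event $\{S_n>a^T\gamma^0+x/(2\sqrt n)\}$ shows that
$$\liminf\operatorname{TV}(\mathbb P_0,\mathbb P_1)\ge2\Phi(x/3)-1\ge x/4,$$
where $\Phi$ is the standard normal distribution function. This contradicts (A.13).

*Part (b).* Here (A.14) tends to zero for all $x$ and $M$. The two values of $a^T\gamma$ differ by $x/\sqrt n$, so every estimator satisfies
$$\sup\Pr\big(\sqrt n|S_n-a^T\gamma|\ge x/2\big)\ge\{1-\operatorname{TV}(\mathbb P_0,\mathbb P_1)\}/2.$$
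Let $n\to\infty$ and then $M\to\infty$. Since $x$ is arbitrary, (4.1) follows.

*Part (c).* Take $z_t$ constant, so that $\mathcal G_{K'}$ consists of the constant vectors. Center the vectors $v_b$ with $|b|m/2\le2n$, for both $i=0,1$. There are $O(Mn/q)=o(s)$ of them. Choose $X$ with centered columns and $X^TX=nI$ whose column space contains them all.

Then $(G_i(t))_{t\le n}=X\beta^i+e^i$, where $\beta^i$ is a bounded random vector. The remainder $e^i$ consists of the sample mean of $G_i$ and the centered terms with $|b|m/2>2n$. The spectral bound $h_i\varpi\le3Au$ and (A.12) give $E\|e^i\|^2\le C_Mu\to0$. Removing $e^i$ therefore changes $\mathbb P_i$ by $o(1)$ in total variation.

Adding the same large nonrandom vector to $\beta^0$ and $\beta^1$ makes all coefficients at least one and leaves the distance unchanged. Finally, let $x$ and $M$ tend to infinity sufficiently slowly, with $x/\sqrt M\to0$. This gives a single sequence of designs for which the argument of (b) yields (4.1). ∎
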